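# Cyclic Causal Models: Cycle Rank, Directed Treewidth and the Cost of Equilibrium Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the graph of a discrete cyclic causal model controls the cost of inference in its Markov chain equilibrium, when the sample ordering can be chosen and may repeat variables. Assume that every mechanism ignores its parents with probability at least $\gamma$. We consider two worst-case costs: the number of updates needed to approach equilibrium, and the number of local experiments any algorithm needs to predict a marginal. For every fixed graph, both are $\gamma^{-r+o(1)}$ as $\gamma\to0$, where $r$ is the cycle rank. For fixed small $\gamma$ and any class of graphs closed under butterfly minors, both are polynomial if and only if the class has bounded directed treewidth. These lower bounds are unconditional and hold for all orderings at once; they use noisy-OR networks with a small leak. On graphs of bounded bandwidth, an ordering with boundedly many repeats makes every such network exponentially ergodic.

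**Keywords:** causality, inference, cycle rank, directed treewidth

## 1. Introduction

In this paper we ask which patterns of feedback make a causal model expensive to reason with. For exact inference in ordinary graphical models, the corresponding question is answered by treewidth. We identify the graph parameters that play this role for approximate inference in equilibrium.

Poole and Crowley (n.d.) interpret a cyclic causal network as a Markov chain. The variables are resampled from their mechanisms in a *sample ordering*, and the model denotes the equilibrium of this chain. They show that the equilibrium can depend on the ordering, observe that the network singles out no ordering, and ask how its structure can be exploited in inference. In their motivating application the network is a spatial policy (Crowley and Poole, 2011), so the ordering is the designer's to choose.

As a running example, consider a row of $n$ traders. A trader buys if a neighbour has just bought, except that with probability $\gamma$ she pays no attention. Very occasionally she buys on a private tip. Feedback can keep one tip alive for a long time, so an event that is almost invisible in any trader's behaviour can decide the state of the market. If the traders act once each per round, predicting the market can take order $\gamma^{-\lfloor n/2\rfloor}$ local experiments. If some act more often than others, order $\gamma^{-\lfloor\log_2 n\rfloor}$ suffice, whatever their policies are when they do pay attention.

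Call an ordering with repeats a *schedule*, and assume that every mechanism ignores its parents with probability at least $\gamma$. We prove three results.

1. **Every graph has an exact exponent (Theorem 1).** On a graph of cycle rank $r$, a schedule of length at most $2n^2(5/\gamma)^r$ halves the distance to equilibrium for all mechanisms and interventions. No schedule has a smaller worst-case exponent. Neither does any algorithm that learns about the mechanisms by sampling them.
2. **Directed treewidth is the boundary of tractability (Theorem 2).** Fix $\gamma\le2^{-10}$ and a class of graphs closed under butterfly minors. If its directed treewidth is bounded, a suitable schedule gives polynomial-time approximate inference. Otherwise $2^{\Omega(\sqrt n)}$ updates or experiments can be needed under every schedule. For mechanisms given by circuits, the problem is then NP-hard.
3. **In one dimension, boundedly many repeats suffice (Theorem 3).** For bounded bandwidth, a periodic schedule makes influence decay exponentially, uniformly in $n$. Poole and Crowley's factored algorithm then has error exponentially small in its depth bound. For ordinary sample orderings, such decay fails by a theorem of Gács (2001).

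The upper bounds concern the equilibrium of the schedule we construct. They answer a query about a different, prescribed ordering only to the extent that the query is insensitive to the schedule. The lower bounds use some probabilities much smaller than $\gamma$, and we do not claim them for networks whose table entries are all bounded below by a constant.

## 2. Modelling Cyclic Causality with Schedules

Let $G$ be an irreflexive directed graph on a set $V$ of $n$ variables with finite domains, and let $\pi_v$ be the parents of $v$. A **causal network** on $G$ gives each variable a mechanism $K_v(a\mid y)=P(v=a\mid do(\pi_v=y))$.

The network has **noise** $\gamma\in(0,1)$ if $\sum_a\min_y K_v(a\mid y)\ge\gamma$ for all $v$. Equivalently, each update can be implemented so that with probability $\gamma$ it is a **reset**, a draw from a distribution that does not depend on the parents. Every network with non-extreme (strictly positive) probabilities has noise $\gamma$ for some $\gamma>0$. Interventions preserve the condition.

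A **schedule** is a finite word $W$ over $V$ that contains every variable. A **sample ordering** is a schedule without repeats. Running $W$ updates its letters in turn, each given the current values of its parents. With positive probability all these updates are resets, so there is a unique equilibrium distribution $P_W$. Distances between distributions are in total variation.

The **mixing cost** $T(G,\gamma)$ is the least length of a schedule with the following property: for every network on $G$ with noise $\gamma$, one run from any two states gives distributions within distance $1/2$.

An **experiment** sets the parents of one variable and observes one draw from its mechanism. This is also one call to a simulator. Consider an algorithm that knows $G$, $\gamma$ and the domains, and has access to the mechanisms through experiments. Given $v$ and $a$, it must output, with probability at least $3/4$, a number within $1/10$ of $P_W(v=a)$ for *some* schedule $W$. The **prediction cost** $Q(G,\gamma)$ is the least worst-case number of experiments of such an algorithm. The schedule may be arbitrarily long and may depend on the network, which makes lower bounds on $Q$ stronger.

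We identify a set of vertices with the subgraph it induces. The **cycle rank** $r(U)$ (Eggan, 1963) is defined recursively:

- If $U$ is acyclic, $r(U)=0$.
- If $U$ is strongly connected and $|U|\ge2$, then $r(U)=1+\min_v r(U-v)$.
- Otherwise, $r(U)$ is the largest rank of a strong component of $U$.

The double-linked chain of traders has cycle rank $\lfloor\log_2n\rfloor$.

## 3. A Simple Example of Amplification

Define the Boolean **leaky noisy-OR network** $M_\eta$ on $G$ as follows. Each update tosses two independent coins, a reset with probability $\gamma$ and a leak with probability $\eta$. The variable becomes 1 if there is a leak, or if there is no reset and some parent is 1. Otherwise it becomes 0. This network has noise $\gamma$, and it is non-extreme for $0<\eta<1$.

**Example 1.** On the graph $A\leftrightarrow B$, the equilibrium of a sample ordering satisfies $P(A{=}1)=\eta+(1-\eta)(1-\gamma)P(B{=}1)$ and the symmetric equation. Hence

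$$P(A{=}1)=\frac{\eta}{\eta+\gamma-\eta\gamma}.$$

A leak of order $\gamma$ changes the answer by a constant, and detecting it takes order $1/\gamma$ experiments.

This graph has cycle rank 1. We will see that on a graph of rank $r$, a leak of roughly $\gamma^r$ has the same effect, however the updates are scheduled.

## 4. Inference with Nested Schedules

To compare two runs, give them the same reset coins and initially **mark** every variable. An update leaves its variable unmarked if it is a reset or if no parent is marked, and marked otherwise. The two runs can be coupled to agree on all unmarked variables.

A word over $U$ **clears** $U$ if, whenever the parents of $U$ outside $U$ are unmarked, it leaves all of $U$ unmarked with probability at least $1/2$, whatever the initial marks in $U$. Once $U$ and its outside parents are unmarked, updates in $U$ keep them so. Thus $j$ repetitions of a clearing word fail with probability at most $2^{-j}$.

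Let $m=\lceil1.5/\gamma\rceil$. Define the **nested schedule** $W(U)$ by three rules.

- If $U=\{v\}$, then $W(U)=v$.
- If $U$ is strongly connected and $|U|\ge2$, choose a **pivot** $v\in U$ and put $W(U)=(v\,W(U-v))^m$.
- Otherwise, list the strong components $C_1,\dots,C_k$ in topological order and put $W(U)=W(C_1)^{j_1}\cdots W(C_k)^{j_k}$, where $j_i=\lceil\log_2(2|U|/|C_i|)\rceil$.

Its **depth** is the largest number of pivots along a branch of this recursion. The best choice of pivots gives depth $r(U)$.

**Example 2.** On an acyclic graph this is a topological ordering with immediate repeats, and its equilibrium is the usual Bayesian network distribution. For seven traders $v_1,\dots,v_7$, omitting immediate repeats, it is
$$\big(v_4\,(v_2v_1v_3)^{2m}\,(v_6v_5v_7)^{2m}\big)^m.$$

**Proposition 1.** *A nested schedule $W=W(V)$ of depth $d$ has length at most $2n^2(5/\gamma)^d$. For every network with noise $\gamma$, after $j$ runs from any state the distribution is within $2^{-j}$ of $P_W$. If each conditional distribution is changed by at most $\eta$, then $P_W$ changes by at most $2|W|\eta$.*

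*Proof.* We show by induction that $W(U)$ clears $U$. For one vertex this follows from irreflexivity. Under the second rule, each repetition resets $v$ and then clears $U-v$ with probability at least $\gamma/2$, and $(1-\gamma/2)^m\le e^{-3/4}<1/2$. Under the third rule, once the earlier components are unmarked, so are the outside parents of $C_i$. The failure probability is at most $\sum_i2^{-j_i}\le1/2$.

For the length, put $A=5/\gamma\ge2m$. We claim the bound $|U|^2A^d$ for strongly connected $U$, including single vertices, and $2|U|^2A^d$ in general. The second rule gives length at most
$$m\big(1+2(|U|-1)^2A^{d-1}\big)\le|U|^2A^d.$$
Under the third rule $j_i\le2|U|/|C_i|$, so the length is at most $\sum_i2|U||C_i|A^d=2|U|^2A^d$.

Since $W$ clears $V$, one run contracts distances by a factor $1/2$. This gives the convergence bound. The perturbation changes the result of one run by at most $|W|\eta$. So the distance $\Delta$ between the equilibria satisfies $\Delta\le\Delta/2+|W|\eta$. □

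We can therefore estimate $P_W(X\mid do(Y))$ to within $\varepsilon$ using $O(|W|\varepsilon^{-2}\log(1/\varepsilon))$ experiments. The bound is independent of the domain sizes and the numbers of parents. Observations that are not too improbable are handled by rejection, as in an acyclic network.

## 5. Analysis

In this section we show that the exponent in Proposition 1 is optimal on every graph.

### 5.1. Tracing a Query Backwards

Define a **particle process** on a set $D\subseteq V$ of occupied vertices. At step $s=1,2,\dots$, a **control** picks a vertex $u_s$ as a function of the earlier coins. A fresh coin then makes the step a reset with probability $\gamma$. If $u_s\notin D$, nothing happens. Otherwise $u_s$ is removed from $D$ and, unless the step is a reset, its parents are added.

Call $v$ **$L$-persistent** if, under every control, the process started from $\{v\}$ is nonempty after $L$ steps with probability at least $9/10$.

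**Lemma 1.** *Let $v$ be $L$-persistent, with $L\ge4$, and put $\eta_0=\min\{\gamma^n/(10n),\,1/(10L)\}$. For every schedule $W$, we have $P_W(v{=}1)\le0.1$ in $M_{\eta_0}$, and $P_W(v{=}1)\ge0.85$ in $M_\eta$ whenever $\eta\ge3/L$. Moreover $T(G,\gamma)>L$ and $Q(G,\gamma)\ge L/6$.*

*Proof.* Read a run of $M_\eta$ backwards, starting with $D=\{v\}$ and using the reset coins of the run. Call an update *effective* if its variable is in $D$ when it is read. By induction on the length of the run, $v$ ends at 1 if and only if an effective update has a leak, or some variable in the last set $D$ began at 1.

Let $N$ be the number of effective updates when $W$ is repeated indefinitely into the past. Any $n$ consecutive effective resets empty $D$, so $E[N]\le n\gamma^{-n}$. Since $W$ contains every variable, $D$ eventually becomes empty. The leaks are independent of $N$, so
$$P_W(v{=}0)=E\big[(1-\eta)^N\big].$$
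For $\eta_0$ this gives $P_W(v{=}1)\le\eta_0E[N]\le0.1$. Skipping the ineffective updates defines a control, so $N\ge L$ with probability at least $0.9$. For $\eta\ge3/L$ we get $P_W(v{=}1)\ge0.9(1-e^{-3})>0.85$.

A prediction algorithm must therefore distinguish $M_{\eta_0}$ from $M_{3/L}$ with advantage at least $1/2$. Each experiment can be coupled to differ between these networks with probability at most $3/L$. Hence $3Q/L\ge1/2$.

Finally, run any word of length at most $L$ in $M_{\eta_0}$. From the all-ones state, $v$ ends at 1 with probability at least $0.9$. From the all-zeros state, the probability is at most $L\eta_0\le0.1$. So $T>L$. □

### 5.2. The Cycle Rank Lower Bound

We will show that a control cannot destroy the particles without a coincidence of $r$ resets. One reset can occur anywhere in the run, but each of the others is confined to a short list of places.

**Lemma 2.** *Let $v$ lie in a strongly connected set of cycle rank $r\ge1$, and let $L=2^h$. Under every control, the process started from $\{v\}$ is empty after $L$ steps with probability at most*
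$$n\gamma+L\big(n^3(h+1)\gamma\big)^r.$$

*Proof.* After step $L$, let the control cycle through $V$, so that every vertex is picked infinitely often.

*Positions.* A **position** is a pair $x=(u,\sigma)$ of a fixed vertex and a finite stopping time. Its **exit** $e(x)$ is the first step after $\sigma$ at which $u$ is picked. It is **hit** if that step is a reset. Its **successors** are the positions $(z,e(x))$ with $z\in\pi_u$.

Say that $x$ **lasts in $C$ until $t$** if there is a sequence $x=x_0,\dots,x_j$ of successive positions with vertices in $C$, such that $x_0,\dots,x_{j-1}$ are not hit and $e(x_j)>t$. Lasting until $t$ implies lasting until any earlier time. If $(v,0)$ lasts until $L$, then $D$ is nonempty after step $L$.

A **witness of size $k$** is a set of $k$ positions at distinct vertices. It **occurs** if all of them are hit. Their exits are distinct, and whether $e(x)=s$ is decided before the coin of step $s$ is tossed. So the product of $\mathbf 1\{x\text{ is hit}\}/\gamma$ over the members with $e(x)\le s$ is a martingale in $s$ with mean 1. It follows that a witness occurs with probability at most $\gamma^k$. A list of witnesses **covers** an event if the event implies that some listed witness occurs.

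For each strongly connected $C$ and each vertex of $C$, fix a spanning tree of $C$ that leads from that vertex to all the others by passing to parents. Starting at a position $x$ and taking successors along its tree gives a position $x[u]$ at each $u\in C$, including $x$ itself. Call $x$ **$C$-safe** if no $x[u]$ is hit. We use two facts.

(i) If $x$ is $C$-safe and some $x[u]$ lasts in $C$ until $t$, then so does $x$. To see this, prepend the tree path.

(ii) Suppose $(u,\sigma)$ lasts in $C$ until $\tau\ge\sigma$, and every $(w,\tau)$ with $w\in C$ lasts in $C$ until $t$. Then $(u,\sigma)$ lasts in $C$ until $t$. Indeed, the first position in its sequence with exit after $\tau$ has the same vertex and exit as some $(w,\tau)$.

*Claim.* Let $C$ be strongly connected with $r(C)\ge k$, let $x_u=(u,\sigma_u)$ be a position for each $u\in C$, and let $h\ge0$. The event that no $x_u$ lasts in $C$ until $\sigma_u+2^h$ is covered by at most
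$$a_k(h)=2^h\big(n^3(h+1)\big)^k$$
witnesses of size $k$ with vertices in $C$.

We use induction on $k$. For $k=0$, take the empty witness. Let $k\ge1$. By the definition of cycle rank, for every $u\in C$ there is a strong component $C_u$ of $C-u$ with rank at least $k-1$.

For a stopping time $\sigma$, let $B(\sigma,h)$ be the event that some position $(y,\sigma)$ with $y\in C$ is $C$-safe but does not last in $C$ until $\sigma+2^h$. We first cover this event by at most $b(h)$ witnesses of size $k$, where
$$b(0)=0,\qquad b(h)=2b(h-1)+n^3a_{k-1}(h).\tag{1}$$

A safe position is not hit and has a successor in $C$, whose exit exceeds $\sigma+1$. So $B(\sigma,0)$ is empty. For $h\ge1$, put $\tau=\sigma+2^{h-1}$, and suppose that $x=(y,\sigma)$ is safe but does not last. There are two cases.

- Every $(w,\tau)$ with $w\in C$ is $C$-safe. By (ii), either $B(\sigma,h-1)$ or $B(\tau,h-1)$ holds.
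- Some $(w,\tau)[u]$ is hit, with $w,u\in C$. By (i), no $x[z]$ with $z\in C_u$ lasts in $C_u$ until $\sigma+2^h$. Their times are at least $\sigma$, so none lasts until its own time plus $2^h$. The induction hypothesis for $C_u$ covers this by $a_{k-1}(h)$ witnesses. Add $(w,\tau)[u]$ to each. The vertices remain distinct because $u\notin C_u$.

There are at most $n^3$ triples $(y,w,u)$, which proves (1). Solving the recurrence gives
$$b(h)\le2^h\,n^3h\,\big(n^3(h+1)\big)^{k-1}.$$

Now suppose the event in the claim holds, and fix $y\in C$. If $x_y$ is $C$-safe, then $B(\sigma_y,h)$ holds. Otherwise some $x_y[u]$ is hit. In that case we add $x_y[u]$ to each witness that the induction hypothesis supplies for $C_u$ and the positions $x_z$, $z\in C_u$. In all we use at most $b(h)+na_{k-1}(h)\le a_k(h)$ witnesses. This proves the claim.

Finally, let $C$ be the set in the lemma and take $k=r$. If $D$ is empty after $L$ steps, then $(v,0)$ is not $C$-safe or $B(0,h)$ holds. These events have probabilities at most $n\gamma$ and $b(h)\gamma^r\le a_r(h)\gamma^r$. □

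**Theorem 1.** *Let $G$ have $n$ vertices and cycle rank $r$. Then*
$$T(G,\gamma)\le2n^2(5/\gamma)^r,\qquad Q(G,\gamma)=O\big(n^2(5/\gamma)^r\big).$$
*Put $\Lambda=\big(n^3\gamma\,(1+r\log_2(1/\gamma))\big)^{-r}$. If $\Lambda\ge80$, then*
$$T(G,\gamma)\ge\Lambda/40,\qquad Q(G,\gamma)\ge\Lambda/240.$$
*In particular, for fixed $G$, both costs are $\gamma^{-r+o(1)}$ as $\gamma\to0$.*

*Proof.* The upper bounds follow from Proposition 1. Both costs are at least 1, which settles the case $r=0$.

Suppose $\Lambda\ge80$. Then $r\ge1$, $n\ge2$ and $n^3\gamma(1+\log_2(1/\gamma))<1$. This inequality gives in turn $\gamma<1/8$, $\gamma<1/32$ and $n\gamma<1/24$.

Let $L=2^h\ge4$ be the largest power of two not exceeding $\Lambda/20$. Since $\Lambda\le\gamma^{-r}$, we have $h\le r\log_2(1/\gamma)$. The bound in Lemma 2 is then at most $1/24+L/\Lambda<1/10$. So every vertex in a strong component of rank $r$ is $L$-persistent. Apply Lemma 1, using $L>\Lambda/40$. □

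The proof also determines how accurately the local mechanisms must be known. Under the nested schedule, errors much smaller than $n^{-2}(\gamma/5)^r$ are harmless. When $\Lambda\ge80$, an error of at most $120/\Lambda$ can move a marginal by $3/4$ under every schedule.

The bounds are uniform in the graph. For example, at noise $\gamma=n^{-5}$, both costs are $n^{\Theta(r)}$ on all sufficiently large cyclic graphs.

### 5.3. Effect of Forbidding Repeats

Varying the sample ordering from one round to the next is not enough to achieve the optimal exponent.

**Proposition 2.** *Let $G$ be a fixed strongly connected graph with $\nu\ge1$ vertex-disjoint cycles. If schedules must be concatenations of sample orderings, both costs are $\Omega(\gamma^{-\nu})$ as $\gamma\to0$.*

*Proof.* Divide the reversed run into stretches of $n$ orderings. A particle advances at least one arc in each ordering, and an occupied cycle stays occupied until one of its vertices is reset. So a reset-free stretch that starts with $D\ne\emptyset$ ends with all $\nu$ cycles occupied.

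Suppose the first stretch is reset-free and the process dies within $L$ stretches. Consider the $\nu$ stretches after the last reset-free one preceding its death. They contain at least $\nu$ resets: either the process dies during them, or each contains a reset. The probability of dying within $L$ stretches is thus at most $n^2\gamma+L(\nu n^2\gamma)^\nu$. For small $\gamma$, this is at most $1/10$ for some $L=\Omega(\gamma^{-\nu})$.

Each stretch survived contains an effective update. The proof of Lemma 1 therefore applies to these schedules. □

For the 16-variable chain in Poole and Crowley's evaluation, sample orderings have exponent at least 8, while the optimal exponent is 4.

## 6. Fixed Noise and Directed Treewidth

We now fix $\gamma$ and let the graph grow. A **butterfly minor** is obtained from a subgraph by repeatedly contracting an arc that is the only arc leaving its tail or the only arc entering its head. Loops and duplicate arcs are discarded.

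The **cylindrical grid of order $k$** has vertices $[i,c]$, for $1\le i\le k$ and $c\in\mathbb Z_{2k}$. It has the arcs $[i,c]\to[i,c+1]$, the arcs $[i,c]\to[i+1,c]$ for odd $c$, and the arcs $[i,c]\to[i-1,c]$ for even $c$.

Directed treewidth is zero on acyclic graphs and is at most the treewidth of the underlying undirected graph. The proofs use only the following two results about it.

- **Havens** (Johnson et al., 2001). Suppose that for each set $Z$ of at most $w+1$ vertices we can choose a strong component $\beta(Z)$ of $G-Z$, with $\beta(Z)\subseteq\beta(Z')$ whenever $Z'\subseteq Z$. Then $G$ has directed treewidth greater than $w$.
- **Grids** (Kawarabayashi and Kreutzer, 2015). For each $k$, every graph of sufficiently large directed treewidth has the cylindrical grid of order $k$ as a butterfly minor.

For even $k$, let $H_k$ have the vertices $(i,j)$ with $1\le i\le k$, $j\in\mathbb Z_k$ and $i+j$ even, and the arcs $(i,j)\to(i\pm1,j+1)$.

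This graph is a butterfly minor of the cylindrical grid. Represent $(i,j)$ by the four-vertex path from $[i,2j-1]$ to $[i,2j+2]$. Of the other arcs, keep only $[i,2j+1]\to[i+1,2j+1]$ and $[i,2j+2]\to[i-1,2j+2]$. Arcs enter each path only at its first two vertices and leave only from its last two, so each path can be contracted.

### 6.1. Open Rings

Temporarily allow all heights $i\in\mathbb Z$. Declare each vertex **closed** with probability $\gamma$, independently, and **open** otherwise. A **ring** is a directed cycle $\{(F(j),j):j\in\mathbb Z_k\}$. The next lemma adapts the argument of Dirr et al. (2010).

**Lemma 3.** *Let $\gamma\le2^{-10}$ and $g\ge3$, and let $b:\mathbb Z_k\to\mathbb R$ satisfy $|b(j+1)-b(j)|\le1/2$. Except with probability $8k2^{-g}$, there is an open ring with $b\le F<b+g$. If $b$ is an integer constant, then except with an additional probability $0.03$, such a ring passes through the lowest vertex of column 0 with height at least $b$.*

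*Proof.* In each column $j$, start from the lowest vertex with height at least $b(j)$. Allow an *up move* from a closed $(i,j)$ to $(i+2,j)$, and a *side move* from any $(i,j)$ to $(i-1,j\pm1)$. The relative height $i-b(j)$ starts below 2. It rises by 2 in an up move and falls by at least $1/2$ in a side move.

A self-avoiding path that reaches relative height $g$ therefore has $p>(g-2)/2$ up moves and fewer than $4p$ side moves. There are at most $k3^{5p}$ candidate paths with $p$ up moves, and each is allowed with probability $\gamma^p$. Since $3^5\gamma<1/4$, the total probability is at most $8k2^{-g}$.

If there is no such path, let $F(j)$ be the greatest height reachable in column $j$. That vertex is open, since otherwise it would allow an up move. Side moves give $F(j\pm1)\ge F(j)-1$. By parity, $F$ is a ring.

Now let $b$ be an integer constant. A path ending above the starting vertex of column 0 has net rise at least 1. It has $p\ge1$ up moves and fewer than $2p$ side moves, and its sequence of moves determines its starting column. Such a self-avoiding path exists with probability at most $\sum_{p\ge1}(27\gamma)^p<0.03$. □

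### 6.2. Persistence on the Cylinder

We use this static random configuration to define a potential that no control can increase quickly.

**Lemma 4.** *Let $\gamma\le2^{-10}$ and $k=12g$, with $g$ a sufficiently large integer. Then $H_k$ has an $L$-persistent vertex for $L=\lfloor2^g/(720k)\rfloor$.*

*Proof.* Call a ring **central** if all its heights lie in $[1+g,\,1+3g)$. Apply Lemma 3 to the three functions $1+g$, $1+2g$ and $1+|j|/2$, where $|j|$ is the distance to 0 in $\mathbb Z_k$. Let $\mathcal G$ be the event that all three open rings exist. They lie in $H_k$, and $\mathcal G$ fails with probability at most $\delta=24k2^{-g}$.

The first two rings are central and disjoint. The third is below every central ring in column 0 and above it in column $k/2$. The difference of their heights is even and changes by at most 2 per column, so they meet. Thus on $\mathcal G$ all open central rings lie in one strong component of the open subgraph, and each vertex is avoided by one of them.

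Call a vertex **linked** if a path of open vertices in $H_k$, passing from children to parents, leads from it to an open central ring. Let $A(D)$ be the event that no vertex of $D$ is linked, and put $f(D)=P(A(D))$. For $u\in D$, write $D^-=D-u$ and $D^+=D^-\cup\pi_u$. We claim that
$$\gamma f(D^-)+(1-\gamma)f(D^+)\le f(D)+\delta.\tag{2}$$

Closing $u$ can only help $A(D^-)$, and a closed vertex is not linked. So
$$\gamma f(D^-)\le P(A(D),\ u\text{ closed}).$$

Call $u$ *pivotal* if changing its state changes whether $A(D^+)$ holds. Then
$$(1-\gamma)f(D^+)\le P(A(D^+),\ u\text{ open})+P(u\text{ open and pivotal}).$$
A linked vertex has a linked parent, so $A(D^+)\subseteq A(D)$. The first term is therefore at most $P(A(D),\ u\text{ open})$.

For the second term, suppose that $\mathcal G$ holds, $u$ is open and some vertex of $D^+$ is linked. That vertex has an open path to an open central ring avoiding $u$. If the path visits $u$, the part after its last visit starts in $\pi_u\subseteq D^+$. So $D^+$ still has a linked vertex when $u$ is closed, and $u$ is not pivotal. The second term is thus at most $\delta$, which proves (2).

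By (2), each step of the particle process increases $f(D)$ by at most $\delta$ in expectation, under any control. Also $f(\emptyset)=1$. The last part of Lemma 3, applied to the function $1+g$, gives a vertex $v$ with $f(\{v\})\le0.03+\delta$. The process started at $v$ is therefore empty after $L$ steps with probability at most $0.03+(L+1)\delta<0.1$. □

**Theorem 2.** *Fix $0<\gamma\le2^{-10}$, and let $\mathcal C$ be a class of directed graphs closed under butterfly minors.*

*(a) If $\mathcal C$ has directed treewidth at most $w$, both costs are $O\big(n^{2+(w+1)\log_2(5/\gamma)}\big)$. A schedule achieving this can be constructed in polynomial time. This part holds for every fixed $\gamma\in(0,1)$ and does not need closure.*

*(b) Otherwise $\mathcal C$ contains arbitrarily large graphs with at most two parents per variable on which both costs are $2^{\Omega(\sqrt n)}$, even for non-extreme Boolean networks.*

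*(c) In case (b), let values be bit strings and let mechanisms with noise $\gamma$ be given by sampling circuits. Given a Boolean formula about the value of one variable, it is NP-hard to distinguish whether its equilibrium probability is 0 under every schedule or at least $0.85$ under every schedule.*

*Proof.* (a) For every nonempty $U\subseteq V$, there is a set $Z$ of at most $w+1$ vertices such that no strong component of $G-Z$ contains more than half of $U$. Otherwise the components containing more than half of $U$ would form a haven. Exhaustive search finds $Z$ in polynomial time.

In constructing $W(U)$, take pivots from $Z$ as long as the current strongly connected set meets $Z$. When it no longer does, it has at most $|U|/2$ vertices, and we choose a new $Z$ for it. The depth is at most $(w+1)\log_2n$. Apply Proposition 1.

(b) By the grid theorem, $\mathcal C$ contains every $H_k$. This graph has $k^2/2$ vertices. Apply Lemmas 4 and 1.

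(c) We may take $\gamma=2^{-10}$. Given a formula $\varphi$ on $s$ bits, give each vertex of $H_k$ the domain $\{0,1\}^s$. If some parent satisfies $\varphi$, an update copies such a parent with probability $1-\gamma$. In all other cases it draws a uniform string.

The indicators of satisfying $\varphi$ evolve as $M_\eta$, where $\eta$ is the fraction of satisfying strings. Choose $k=O(s)$ so that Lemma 4 gives a vertex $v$ with $L\ge3\cdot2^s$. If $\varphi$ is satisfiable, then $\eta\ge3/L$. By Lemma 1, the value of $v$ then satisfies $\varphi$ with probability at least $0.85$ under every schedule. If $\varphi$ is unsatisfiable, the probability is 0. □

## 7. Factored Inference on Chains

In a nested schedule, the number of repeats grows with $n$. In one dimension this is unnecessary. A graph has **bandwidth** at most $b$ if its vertices form an interval of integers and every arc joins vertices at distance at most $b$. In this section we also allow $V=\mathbb Z$, with non-interacting finite groups of variables processed in parallel.

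**Theorem 3.** *For all $b\ge1$ and $\gamma\in(0,1)$, there is a constant $R$ with the following property. Every graph of bandwidth at most $b$ has a schedule that updates each variable at most $R$ times, under which every network with noise $\gamma$ has a unique equilibrium. After $t$ runs from any state, the distribution of any finite set $S$ of variables is within $2|S|4^{-t}$ of its equilibrium distribution.*

*Proof.* Group the variables into consecutive blocks of size $b$, so that arcs join only equal or adjacent blocks. Variables beyond the ends of a finite chain are omitted and count as unmarked. Choose $\ell\ge2$ with $(1-\gamma^{2b}/2)^{\ell-1}\le1/8$.

For an integer $c$, let $U_j$ consist of the blocks at distance at most $j$ from block $c\ell$. **Cell** $c$ is $U_{\ell-1}$. Its **centre** is block $c\ell$, and its **ends** are the blocks $(c\pm1)\ell$. Process a cell in two parts:

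1. Run $W(U_{\ell-1})$ three times.
2. For $j=\ell-1,\dots,1$, update the two blocks at distance $j$ from the centre, and then run $W(U_{j-1})$.

The schedule has two phases. The first processes all even cells, and the second all odd cells. Cells of the same parity do not interact, and the number of updates per variable is bounded in terms of $b$ and $\gamma$.

Whatever has happened before, stage $j$ of part 2 unmarks all of $U_j$ with probability at least $\gamma^{2b}/2$. Later stages preserve this. So, conditional on the state after part 1, the centre ends with a mark with probability at most $1/8$.

Call a cell **dirty** if it or one of its ends has a mark after part 1. A cell that is not dirty stays unmarked, with its ends, for the rest of the phase. Let $z_i$ be the supremum of the probability of being dirty, over the cells of phase $i$.

The ends of cell $c$ are the centres of cells $c\pm1$. Those two cells, with their own ends, cover cell $c$. So cell $c$ can be dirty in phase $i+1$ in only two ways:

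- One of its ends has a mark. This has probability at most $2z_i/8$.
- Its ends are unmarked, one of the cells $c\pm1$ was dirty, and part 1 fails to clear it. This also has probability at most $2z_i/8$.

Thus $z_{i+1}\le z_i/2$. After $t$ runs, each variable is marked with probability at most $z_{2t}\le2\cdot4^{-t}$. An equilibrium exists by compactness, since one run has finite range. The coupling gives uniqueness and the stated bound. □

**Example 3.** Gács (2001) constructed a nearest-neighbour probabilistic cellular automaton on $\mathbb Z$ that has positive transition probabilities and is not ergodic. Let variable $i$ of a double-linked chain hold sites $i$ and $i+1$ of this automaton. Its two neighbours hold the four sites needed to update them. Under the ordering "even variables, then odd variables", this non-extreme causal network simulates the automaton and is not ergodic. Under the schedule of Theorem 3, the same mechanisms forget their initial state exponentially fast.

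Now consider Poole and Crowley's iterative improvement algorithm with depth bound $d$, on a finite graph of bandwidth at most $b$. It maintains a Bayesian network in which each variable has its $d-1$ predecessors as parents. An iteration applies one run and refits these conditionals. Refitting preserves the marginal on every window of $d$ consecutive variables.

**Corollary 1.** *Use the schedule of Theorem 3, and put $\rho=4\ell b$. After $\lceil d/(2\rho)\rceil$ or more iterations, every single-variable marginal is within $2^{1-d/\rho}$ of equilibrium.*

*Proof.* One run carries influence a distance of at most $\rho$. By induction, $t$ iterations agree with $t$ exact runs on all windows of length $d-2\rho(t-1)$. Apply this and Theorem 3 to the last $t=\lceil d/(2\rho)\rceil$ iterations. □

Poole and Crowley observed rapid decay with depth on randomly parametrized chains. Under this schedule, it holds for every parametrization with noise $\gamma$. The constants $R$ and $\rho$ are large, and we have not optimized them.

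## 8. Relation to Gibbs Sampling and Graph Searching

### 8.1. Structural Bounds for Inference

Bounded treewidth is essentially necessary for tractable exact inference in ordinary graphical models, under complexity assumptions (Chandrasekaran et al., 2008; Kwisthout et al., 2010). Theorem 2 is a counterpart for additive approximation in cyclic models, where forward sampling makes all acyclic graphs easy. Baier et al. (2023) analyse cyclic Bayesian networks through a Markov chain on assignments to a set of variables that meets every cycle. On the row of traders, such a set has linear size.

The closest upper bounds concern Gibbs sampling. Berger et al. (2005) bound its relaxation time using cutwidth. De Sa et al. (2015) bound its mixing time using hierarchy width, which is defined by a deletion recursion similar to cycle rank. He et al. (2016) show that the scan order can affect the mixing time.

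These analyses assume that the conditionals come from a joint distribution. Causal mechanisms, like the conditionals of a dependency network (Heckerman et al., 2000), need not. Proposition 1 drops this assumption and uses the directions of the arcs. Theorem 1 matches it on each individual graph, against all schedules and all algorithms based on experiments.

### 8.2. Sources of the Techniques

Iterating over nested strong components is a known strategy for deterministic fixed points (Bourdoncle, 1993). The marking argument is a standard coupling of the kind used by Propp and Wilson (1996). The backward trace in Lemma 1 is the duality of additive processes (Harris, 1978). The logarithmic bound on cycle rank in terms of separators is known (Gruber, 2012).

Giannopoulou et al. (2012) characterize cycle rank by a search game in which searchers are removed in last-in, first-out order. The retreat from $C$ to $C_u$ in Lemma 2 is the fugitive's natural move in that game. Our controls obey no such discipline, and the dyadic division of time takes its place. Drakopoulos et al. (2014) relate the curing of epidemics to cutwidth, for a controller that observes the infection and allocates cures. The potential in Lemma 4 was suggested by the comparison of percolation on a graph and on its covers (Benjamini and Schramm, 1996).

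Positive results on one-dimensional ergodicity usually restrict the mechanisms. A recent example is Marcovici and Taati (2026), who assume a stationary product measure. Theorem 3 allows arbitrary noisy mechanisms and chooses the schedule.

## 9. Conclusion

The equilibrium semantics needs an ordering as well as a causal network. When that ordering can be chosen and may repeat variables, the worst-case cost of prediction is governed by how deeply the feedback loops are nested. Cycle rank gives the exact exponent as the noise vanishes. At fixed small noise, directed treewidth separates the tractable butterfly-minor-closed classes from the intractable ones.

We do not know whether the logarithmic factor in Theorem 1 can be removed. We also do not know whether the mixing lower bound of Theorem 2 survives when the domains are bounded and every table entry is at least a fixed constant.

## References

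Baier, C., Dubslaff, C., Hermanns, H., Käfer, N., 2023. On the foundations of cycles in Bayesian networks. arXiv:2301.08608.

Benjamini, I., Schramm, O., 1996. Percolation beyond $\mathbb Z^d$, many questions and a few answers. Electronic Communications in Probability 1, 71–82.

Berger, N., Kenyon, C., Mossel, E., Peres, Y., 2005. Glauber dynamics on trees and hyperbolic graphs. Probability Theory and Related Fields 131, 311–340.

Bourdoncle, F., 1993. Efficient chaotic iteration strategies with widenings. In: Formal Methods in Programming and Their Applications. LNCS 735, pp. 128–141.

Chandrasekaran, V., Srebro, N., Harsha, P., 2008. Complexity of inference in graphical models. In: UAI.

Crowley, M., Poole, D., 2011. Policy gradient planning for environmental decision making with existing simulators. In: AAAI.

De Sa, C., Zhang, C., Olukotun, K., Ré, C., 2015. Rapidly mixing Gibbs sampling for a class of factor graphs using hierarchy width. In: NIPS. arXiv:1510.00756.

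Dirr, N., Dondl, P., Grimmett, G., Holroyd, A., Scheutzow, M., 2010. Lipschitz percolation. Electronic Communications in Probability 15, 14–21.

Drakopoulos, K., Ozdaglar, A., Tsitsiklis, J., 2014. An efficient curing policy for epidemics on graphs. IEEE Transactions on Network Science and Engineering 1 (2), 67–75.

Eggan, L. C., 1963. Transition graphs and the star-height of regular events. Michigan Mathematical Journal 10, 385–397.

Gács, P., 2001. Reliable cellular automata with self-organization. Journal of Statistical Physics 103, 45–267.

Giannopoulou, A., Hunter, P., Thilikos, D., 2012. LIFO-search: a min–max theorem and a searching game for cycle-rank and tree-depth. Discrete Applied Mathematics 160, 2089–2097.

Gruber, H., 2012. Digraph complexity measures and applications in formal language theory. Discrete Mathematics and Theoretical Computer Science 14 (2). arXiv:1111.5357.

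Harris, T. E., 1978. Additive set-valued Markov processes and graphical methods. Annals of Probability 6, 355–378.

He, B., De Sa, C., Mitliagkas, I., Ré, C., 2016. Scan order in Gibbs sampling: models in which it matters and bounds on how much. In: NIPS. arXiv:1606.03432.

Heckerman, D., Chickering, D. M., Meek, C., Rounthwaite, R., Kadie, C., 2000. Dependency networks for inference, collaborative filtering, and data visualization. Journal of Machine Learning Research 1, 49–75.

Johnson, T., Robertson, N., Seymour, P. D., Thomas, R., 2001. Directed tree-width. Journal of Combinatorial Theory, Series B 82, 138–154.

Kawarabayashi, K., Kreutzer, S., 2015. The directed grid theorem. In: STOC. arXiv:1411.5681.

Kwisthout, J., Bodlaender, H., van der Gaag, L., 2010. The necessity of bounded treewidth for efficient inference in Bayesian networks. In: ECAI.

Marcovici, I., Taati, S., 2026. Positive-rate PCA and IPS with stationary Bernoulli measures are rapidly forgetful. arXiv:2605.16904.

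Poole, D., Crowley, M., n.d. Cyclic causal models: Markov chain equilibrium semantics and factored inference. Manuscript.

Propp, J., Wilson, D., 1996. Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Structures and Algorithms 9, 223–252.
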